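\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bbone}{\mathbf{1}}

\begin{document}
\title{Optimality of Full Disclosure in Homogeneous
Linear-Quadratic-Gaussian Games via Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear-quadratic-Gaussian game with payoff matrix $H$, an information
designer chooses what the players learn about a state $\gamma$ before they
select their actions $a$. Sezer, Khazaei and Eksin represent social welfare
in these games by the quadratic form $W=2a^T\gamma-a^THa$. Their main theorem
says that full disclosure maximizes expected welfare when $H$ is homogeneous
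and positive definite and the covariance of the state satisfies a trace
condition. In this note, we prove the theorem by completing one square: fully
informed players choose the maximizer of $W$ in every state. The proof needs
no semi-definite programming, duality or trace condition. It covers every
symmetric positive definite $H$ and every prior with finite second moments,
and it shows that the optimal outcome is unique. We also check that the
objective has to be read as $W$, since the statement can fail for a sum of
payoffs that differs from $W$.
\end{abstract}

\section{Introduction}
An information designer influences a game by deciding what each player
observes about an unknown state \cite{Bergemann2019}. The players respond with
equilibrium actions, and the designer ranks the outcomes by an objective of
its own. A basic question is when the designer can do no better than to tell
everyone the state. Linear-quadratic-Gaussian (LQG) games are a convenient
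setting for this question, because a quadratic objective turns the design
problem into a semi-definite program (SDP) \cite{Ui2020,MiyashitaUi}.

Sezer, Khazaei and Eksin \cite{SKE} study this program for a social welfare
objective, which they represent by the quadratic form
$W(a,\gamma)=2a^T\gamma-a^THa$. Their main theorem \cite[Section 3.2]{SKE}
concerns homogeneous games with $n$ players, in which the payoff matrix $H$
has ones on the diagonal and a constant $h$ elsewhere. It states that full
disclosure is optimal among general information structures if
$-\frac{1}{n-1}<h<1$ and the covariance matrix $\Sigma$ of the state satisfies
\begin{equation}\label{eq_trace}
\tr(\Sigma)\geq 2\sum_{i=1}^{n}\sum_{j\neq i}\Sigma_{i,j}.
\end{equation}
Their argument searches for Karush--Kuhn--Tucker (KKT) multipliers of the SDP.
It involves a Schur complement, the entries of $H^{-1}$, and two cases that
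lead to a cubic and a quadratic equation.

In this note, we compare outcomes one state at a time. A designer who could
dictate the actions would maximize $W$ by solving $Ha=\gamma$. Fully informed
players solve the same equation. We describe the model in
Section~\ref{sec_model} and give the proof in Section~\ref{sec_welfare}.

\medskip
\noindent{\bf Contributions:}
{\bf 1)} We derive the theorem of \cite{SKE} from a single identity, without
using any earlier result on information design (Theorem~\ref{thm_main}).
{\bf 2)} The same proof removes \eqref{eq_trace}, as the numerical experiments
in \cite{SKE} suggested might be possible. It applies to any symmetric
positive definite $H$ and any prior with finite second moments. It also shows
that the optimal outcome and the solution of the SDP are unique
(Theorem~\ref{thm_main} and Corollary~\ref{cor_sdp}).
{\bf 3)} We record when $W$ equals the sum of the players' payoffs, and verify
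that the theorem does not extend to every such sum
(Appendix~\ref{app_welfare}).

\medskip
\noindent{\bf Other related literature:}
The idea behind the proof is classical. For symmetric $H$, the function $W$ is
a potential of the game in the sense of Monderer and Shapley
\cite{MondererShapley}, and it is the payoff of a quadratic team in the sense
of Radner \cite{Radner}. The closest earlier work in method is that of Ui
\cite{Ui2009}, who uses Radner's techniques to characterize equilibria through
Bayesian potentials. We claim no novelty for completing the square, or for the
principle that a team cannot be hurt by information. Our observation is that
the theorem of \cite{SKE} is an instance of this principle, and one that needs
no characterization of equilibria under partial information. Miyashita and Ui
\cite{MiyashitaUi} and Smolin and Yamashita \cite{SmolinYamashita} give general
optimality criteria based on duality. In their terms, the present problem is
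one in which the multipliers on the incentive constraints can be taken to be
zero, which is why duality can be skipped. The phenomenon in
Appendix~\ref{app_welfare} is due to Miyashita and Ui. They show that, with
private values and nonzero interaction in a symmetric network, full disclosure
does not maximize the sum of payoffs \cite[Sections 2 and 7.2]{MiyashitaUi}.

\subsection{Notation}
We keep the notation of \cite{SKE}, and our references to its sections and
arguments are to the arXiv version. Entries of a matrix $A$ are written
$A_{i,j}$, and its $n\times n$ blocks are written $[A]_{i,j}$. We put
$A\bullet B=\sum_{i,j}A_{i,j}B_{i,j}$. The cone of symmetric positive
semi-definite $m\times m$ matrices is $P^m_+$. The symbols $I$, $O$ and
$\bbone$ stand for the identity matrix, the zero matrix and the vector of ones.

\section{Information Design in LQG Games}\label{sec_model}

\subsection{Linear-Quadratic-Gaussian Games}
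There are $n\geq2$ players. Player $i$ chooses $a_i\in\reals$ and receives
\begin{equation}\label{eq_payoff}
u_i(a,\gamma)=-H_{i,i}a_i^2-2\sum_{j\neq i}H_{i,j}a_ia_j+2\gamma_ia_i
+d_i(a_{-i},\gamma),
\end{equation}
where $H+H^T$ is positive definite and $d_i$ does not involve $a_i$. The state
$\gamma\in\reals^n$ has finite second moments and covariance matrix $\Sigma$,
which may be singular.

An information structure $\zeta$ is a conditional distribution of signals
$(\omega_1,\dots,\omega_n)$ given $\gamma$. Player $i$ observes $\omega_i$ and
takes a square-integrable action $a_i=s_i(\omega_i)$. The payoff $u_i$ is
strictly concave in $a_i$, with derivative $2(\gamma-Ha)_i$. Hence the actions
form a Bayesian Nash equilibrium (BNE) if and only if
\begin{equation}\label{eq_bne}
E[(Ha-\gamma)_i\mid\omega_i]=0,\qquad i=1,\dots,n.
\end{equation}
In \cite{SKE}, the state and the signals are jointly Gaussian. We do not
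require this.

\begin{definition}[Full information disclosure]
Every player observes $\omega_i=\gamma$. Condition \eqref{eq_bne} then reads
$Ha=\gamma$, so the equilibrium actions are
\[
a^*=H^{-1}\gamma .
\]
\end{definition}

A designer restricted to scalar signals obtains the same outcome by sending
$\omega_i=a_i^*$, because $a=a^*$ still satisfies \eqref{eq_bne}.

\subsection{Design objective}
The social welfare objective of \cite[Section 2.3]{SKE} is the quadratic form
in $(a,\gamma)$ with coefficients matrix $F^W$, where
\begin{equation}\label{eq_W}
F^W=\begin{bmatrix}-H&I\\ I&O\end{bmatrix},
\qquad\text{that is,}\qquad
W(a,\gamma)=2a^T\gamma-a^THa .
\end{equation}
The designer chooses $\zeta$ to maximize $E[W(a,\gamma)]$, where $a$ is a BNE
under $\zeta$.

\begin{remark}
In \cite{SKE}, social welfare is introduced as $\sum_iu_i$ and then identified
with \eqref{eq_W}. All the welfare arguments there, including the one for the
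main theorem, concern \eqref{eq_W}. The identification is a restriction on the
terms $d_i$, and Appendix~\ref{app_welfare} shows that the theorem would be
false for $\sum_iu_i$ with unrestricted $d_i$.
\end{remark}

\section{Social Welfare Maximization}\label{sec_welfare}

\subsection{Homogeneous LQG games}
A game is homogeneous if its payoff matrix is
\begin{equation}\label{eq_H}
H=(1-h)I+h\bbone\bbone^T .
\end{equation}

\begin{theorem}\label{thm_main}
Let $H$ be as in \eqref{eq_H} with $-\frac{1}{n-1}<h<1$ or, more generally,
let $H$ be symmetric and positive definite. For every prior with finite second
moments, full information disclosure maximizes $E[W(a,\gamma)]$ over all
information structures. An equilibrium attains the maximum if and only if
$a=a^*$ almost surely.
\end{theorem}

\begin{proof}
The matrix \eqref{eq_H} has eigenvalue $1+(n-1)h$ on $\bbone$ and eigenvalue
$1-h$ on $\bbone^\perp$, so it is positive definite for the given $h$. Now let
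$H$ be symmetric and positive definite. Substituting $\gamma=Ha^*$ in
\eqref{eq_W} gives, for every $a\in\reals^n$,
\begin{equation}\label{eq_square}
W(a^*,\gamma)-W(a,\gamma)
=(a^*)^THa^*-2a^THa^*+a^THa
=(a-a^*)^TH(a-a^*).
\end{equation}
The right side is nonnegative, and it is zero only at $a=a^*$. Take $a$ to be
the equilibrium actions under any information structure, and take
expectations.
\end{proof}

The proof never uses the equilibrium condition for the competing information
structure. Thus the designer would gain nothing from the power to choose the
players' actions directly.

Theorem~\ref{thm_main} also contains the other three welfare results of
\cite[Section 3]{SKE}, all of which assume a symmetric positive definite $H$.
The comparison with no disclosure is immediate. A common payoff state is one
particular prior. Optimality among public information structures holds because
full disclosure is public.

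\medskip
\noindent{\bf Example (A prior that violates the trace condition):}
The experiment in \cite[Section 3.2]{SKE} takes $n=4$, $h\in[-0.3,0.8]$,
$\Sigma_{i,j}=0.2$ for $i\neq j$, and $\Sigma_{i,i}\in[0.4,0.48]$. The left
side of \eqref{eq_trace} is at most $1.92$ and the right side is $4.8$, yet
the computed optimum agreed with the value of full disclosure. Since
$-\frac13<h<1$, Theorem~\ref{thm_main} accounts for this agreement.

\subsection{The SDP formulation}
The proof of the theorem is complete. For comparison with \cite{SKE}, we
restate the conclusion for the program used there, whose variable $X$ is the
covariance matrix of $(a,\gamma)$:
\begin{equation}\label{eq_sdp}
\max_{X\in P^{2n}_+}F^W\bullet X
\quad\text{s.t.}\quad [X]_{2,2}=\Sigma,\quad
\big(H[X]_{1,1}-[X]_{2,1}\big)_{i,i}=0\ \text{ for all } i.
\end{equation}

\begin{corollary}\label{cor_sdp}
If $H$ is symmetric and positive definite and $\Sigma\in P^n_+$, then the only
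solution of \eqref{eq_sdp} is the covariance matrix under full disclosure,
\[
\overline X=\begin{bmatrix}H^{-1}\Sigma H^{-1}&H^{-1}\Sigma\\
\Sigma H^{-1}&\Sigma\end{bmatrix}.
\]
\end{corollary}

\begin{proof}
The matrix $\overline X$ is feasible, since it is a covariance matrix and
$H[\overline X]_{1,1}=[\overline X]_{2,1}$. Given a feasible $X$, let
$(a,\gamma)$ be a zero-mean Gaussian vector with covariance $X$. Then
$(a^*,\gamma)$ has covariance $\overline X$, and the expectation of
\eqref{eq_square} is
\[
F^W\bullet\overline X-F^W\bullet X=E\big[(a-a^*)^TH(a-a^*)\big]\geq0 .
\]
Equality forces $a=a^*$ almost surely, and so $X=\overline X$.
\end{proof}

\begin{remark}
In the language of the KKT conditions, \eqref{eq_square} assigns zero
multipliers to the equilibrium constraints and gives the dual slack matrix
\[
\overline\Gamma=\begin{bmatrix}H&-I\\-I&H^{-1}\end{bmatrix},
\]
which has rank $n$. The argument in \cite{SKE} looks instead for a positive
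definite slack matrix. No such matrix satisfies the complementary slackness
condition $\overline X\bullet\overline\Gamma=0$ when $\Sigma\neq O$, because
$\overline X$ is then nonzero and positive semi-definite. The proof above
avoids this difficulty.
\end{remark}

\section{Conclusions}
When the payoff matrix is symmetric and positive definite, the equilibrium
under full disclosure maximizes $W$ in every state. This fact proves the
theorem of \cite{SKE} for homogeneous games. It also shows that the trace
condition and the Gaussian assumptions are unnecessary, and that homogeneity
matters only through the symmetry and positive definiteness of $H$. The
argument depends on the designer and the players having the same first-order
conditions. For other objectives, full disclosure need not be optimal.

\appendix
\section{The welfare objective and the sum of payoffs}\label{app_welfare}
This appendix concerns the scope of the theorem and is not used in its proof.
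Adding the payoffs \eqref{eq_payoff} gives
\[
\sum_{i=1}^n u_i=W+\sum_{i=1}^n d_i-\sum_{j\neq k}H_{j,k}a_ja_k ,
\]
where the last sum runs over ordered pairs. So $\sum_iu_i=W$ exactly when the
last two sums cancel. For $n\geq3$ they do if
$d_i=\frac{1}{n-2}\sum H_{j,k}a_ja_k$, summed over the ordered pairs $j\neq k$
that avoid $i$. For symmetric $H$ and any $n\ge 2$, the common payoff $u_i=W$
also has the form \eqref{eq_payoff}, and then $\sum_iu_i=nW$. In both cases
Theorem~\ref{thm_main} is a statement about the sum of payoffs.

Some restriction on $d_i$ is needed. The next proposition is a version of the
finding in \cite[Section 7.2]{MiyashitaUi}, and we include a direct proof.

\begin{proposition}
Let $H$ be as in \eqref{eq_H} with $-\frac{1}{n-1}<h<1$ and $h\neq0$. Let
$d_i=0$ for all $i$, and let $\gamma$ be Gaussian with mean zero and
$\Sigma=I$, so that \eqref{eq_trace} holds. Then some Gaussian information
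structure has a BNE in which $E[\sum_iu_i]$ is strictly larger than under full
disclosure.
\end{proposition}

\begin{proof}
Put $Q=\frac1n\bbone\bbone^T$, $\alpha=1+(n-1)h$ and $\beta=1-h$, so that
$H=\alpha Q+\beta(I-Q)$. For real $x$ and $y$, let $B=xQ+y(I-Q)$. Send the
signals $\omega=B\gamma$ and consider the actions $a=\omega$. Every diagonal
entry of $\cov(Ha-\gamma,a)=(HB-I)B$ equals $g(x,y)/n$, where
\[
g(x,y)=\alpha x^2-x+(n-1)(\beta y^2-y).
\]
Suppose $g(x,y)=0$. The zero-mean variables $(Ha-\gamma)_i$ and $\omega_i$ are
then jointly Gaussian and uncorrelated, hence independent, and \eqref{eq_bne}
holds. Since $u_i=a_i^2-2a_i(Ha-\gamma)_i$, the expected sum of payoffs in this
BNE is
\[
v(x,y)=\tr(B^2)=x^2+(n-1)y^2 .
\]
The outcome of full disclosure corresponds to $(x,y)=(1/\alpha,1/\beta)$. There
$g=0$ and $\nabla g=(1,n-1)$, so the curve $g=0$ is smooth at this point, with
tangent vector $(n-1,-1)$. The derivative of $v$ along this vector is
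$2(n-1)(1/\alpha-1/\beta)$, which is nonzero because $\alpha-\beta=nh\neq0$.
Hence $v$ is strictly larger at some nearby point of the curve.
\end{proof}

\end{document}
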